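# A BFGS Trust Region Method with Fixed Step Length Can Cycle on Strongly Convex Functions, However Small the Step Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a trial step is rejected, the filter nonmonotone adaptive trust region method of Wang, Ding and Qu moves by a fixed step length proportional to a parameter $\delta$. Its theory requires $\delta$ to be small compared with the eigenvalues of quasi-Newton matrices that themselves depend on $\delta$. We ask whether $\delta$ can be chosen in advance. Subproblems are solved exactly, the filter is consulted only for positive ratios, and the averaging weights are bounded away from zero. For every setting of the parameters, including any $\delta\in(0,1]$, we construct a smooth strongly convex function of two variables, with condition number at most $10^6$, and initial data for which the method cycles forever. This holds for the modified BFGS update and for the ordinary one. Conversely, for strongly convex functions with a Lipschitz Hessian, a value of $\delta$ that also depends on a bound for the initial optimality gap gives superlinear convergence. For the ordinary update, this dependence cannot be removed.

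**Keywords:** unconstrained optimization; trust region; fixed step length; BFGS update; cycling; convergence

## 1. Introduction

We study the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$. At an iterate $x_k$, with $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, a trust region method computes a trial step $d_k$ from

$$\min_{\|d\|\le\Delta_k}\ g_k^Td+\tfrac12d^TB_kd. \tag{1}$$

To avoid solving (1) again after a rejection, Mo et al. [1] move to $x_k+\alpha_kd_k$, where

$$\alpha_k=-\frac{\delta\,g_k^Td_k}{d_k^TB_kd_k}. \tag{2}$$

This type of formula goes back to Sun and Zhang [2]. Wang, Ding and Qu [3] combine it with a gradient filter, a nonmonotone ratio, an adaptive radius, and a modified BFGS (MBFGS) update of the type introduced by Li and Fukushima [4].

The analysis in [3] assumes that $vI\preceq B_k\preceq M_1I$ for all $k$. Its Lemma 3 also requires $\delta<v/L$, where $L$ is a Lipschitz constant of $\nabla f$. This looks like the usual request for a small step. However, $v$ is a property of the run, and the run depends on $\delta$. Does any choice of $\delta$ work, at least on strongly convex functions of bounded condition number?

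Earlier results suggest that one should. With a Wolfe line search, BFGS converges on such functions from every starting point [5,6], and explicit rates are known [7]. Trust region methods also remain convergent when rejected steps are followed by a line search [8,9], and the classical method tolerates linear growth of $\|B_k\|$ [10]. The counterexamples of Dai [11] and Mascarenhas [12] for BFGS use nonconvex functions. Recent methods without line searches do not settle the question either. They use information on the curvature of $f$ beyond $B_k$ [13,14], or assume bounds relating $B_k$ to the Hessian [15].

We show that the answer is negative for the method as specified in Section 2. For every $\delta\in(0,1]$, it has a periodic orbit on some smooth strongly convex function with condition number at most $10^6$ (Theorem 1). In each half period, a long sequence of very successful steps makes $B_k$ nearly singular. Then one trial step is rejected, and (2) undoes all the progress. To our knowledge, no such example was known for a trust region method using (2). As in [11,12], and in [16] for strongly convex functions, we construct the iterates first and the function afterwards.

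We also prove a positive result. For strongly convex functions with a Lipschitz Hessian, a suitable $\delta$ exists once the initial optimality gap is bounded (Theorem 2). The matrix bounds and the Dennis–Moré condition assumed in [3] then become conclusions. This part uses the trace and determinant estimates of Powell [5] and of Byrd and Nocedal [6].

Section 2 states the algorithm. Section 3 constructs the cycle, Section 4 proves the positive result, and Section 5 concludes.

## 2. The Algorithm

The parameters are

$$0<\mu_1<\mu_2<1,\quad 0<\beta_1<1<\beta_2,\quad c_{\max}>0,\quad \gamma,\eta\in[0,1),\quad \delta\in(0,1],$$

together with integers $N\ge0$, $m\ge1$ and a number $w_{\min}\in(0,1/m]$. Let $F_k=\max_{0\le j\le\min\{k,N\}}f_{k-j}$. The reference value $R_k$ may be any number satisfying

$$f_k\le R_k\le\eta F_k+(1-\eta)f_k. \tag{3}$$

This covers the monotone rule and the rule of [3]. With $P_k=-g_k^Td_k-\frac12d_k^TB_kd_k$, define

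$$\hat\rho_k=\frac{R_k-f(x_k+d_k)}{P_k},\qquad \hat\rho_k'=\sum_{i=1}^{\min\{k+1,m\}}w_{ki}\hat\rho_{k-i+1},$$

where the weights sum to one and $w_{ki}\ge w_{\min}$.

For $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the matrix update is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{z_k^Ts_k},\qquad z_k=y_k+\omega\|g_k\|s_k. \tag{4}$$

The choice $\omega=0$ gives BFGS. On strongly convex functions, $\omega=1$ gives exactly the MBFGS formula of [3].

**Algorithm 1.** Filter nonmonotone adaptive trust region method with fixed step length.

- **Step 0.** Choose $x_0$ and $B_0\succ0$. Set $c_0=c_{\max}$ and $k=0$.
- **Step 1.** If $g_k=0$, stop.
- **Step 2.** Solve (1) exactly, with $\Delta_k=c_k\|g_k\|^\gamma$.
- **Step 3.** Set $x_{k+1}=x_k+d_k$ if $\hat\rho_k\ge\mu_1$, or if $0<\hat\rho_k<\mu_1$ and the filter accepts the trial point. Otherwise set $x_{k+1}=x_k+\alpha_kd_k$.
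- **Step 4.** Set $c_{k+1}=\min\{\beta_2c_k,c_{\max}\}$ if $\hat\rho_k'\ge\mu_2$, set $c_{k+1}=\beta_1c_k$ if $\hat\rho_k'<\mu_1$, and set $c_{k+1}=c_k$ otherwise.
- **Step 5.** Apply (4), increase $k$, and return to Step 1.

**Remark 1.** The restriction of the filter to positive ratios follows the text and the analysis of [3], although the displayed algorithm there omits it. Nothing below depends on the filter's acceptance rule, so the results also hold without a filter. In [3], $\gamma>0$. We include $\gamma=0$, which gives a classical radius rule with a cap.

We shall use the standard characterization of $d_k$. For $B_k\succ0$, it is the unique feasible vector such that

$$(B_k+\lambda_kI)d_k=-g_k,\qquad\lambda_k\ge0,\qquad\lambda_k(\Delta_k-\|d_k\|)=0. \tag{5}$$

It depends continuously on $(B_k,g_k,\Delta_k)$.

## 3. Nonconvergence Analysis

Until the proof of Theorem 1, we take $n=2$ and $c_{\max}=1$, and treat $\omega\ge0$ as a small parameter. A rescaling will remove these normalizations.

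We construct half of the cycle, with iterations numbered $0,\dots,K+1$. It descends near the positive first axis. The other half is its image under the reflection

$$S=\frac1{\sqrt2}\begin{pmatrix}-1&1\\1&1\end{pmatrix}.$$

Put $\theta=1/(10(N+m))$ and $C_*=\max\{2m\beta_1^{-m},\,6\theta^{-2(N+m)}\}$. Since $\gamma<1$, we can fix $\varrho\in(0,1)$ such that

$$(\theta^{N+m}\varrho/2)^\gamma\ge100\,\varrho\,C_*/w_{\min}. \tag{6}$$

In particular, $100\varrho\le\varrho^\gamma\le1$.

Define $c_k=\beta_1^{k+1}$ for $0\le k<m$, and $c_{k+1}=\min\{\beta_2c_k,1\}$ for $k\ge m-1$. Let $k_0$ be the first index with $c_{k_0}=1$. The actual run will start at this index. For large integers $J$ and $J'$, set

$$k_1=k_0+4J,\qquad k_2=k_1+J',\qquad K=k_2+1+N+m.$$

Let $p\in[4,5]$. For $k_0\le k<k_1$, use the following pattern.

| $k-k_0 \pmod 4$ | 0 | 1 | 2 | 3 |
|:--|:-:|:-:|:-:|:-:|
| $\ell_k$ | $36$ | $1$ | $36$ | $1$ |
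| $\tau_k$ | $0$ | $-4$ | $-5$ | $-1$ |
| $b_k=p(\tau_k-\tau_{k+1})$ | $4p$ | $p$ | $-4p$ | $-p$ |

For all other $k$, put $\ell_k=1$ and $\tau_k=b_k=0$. We prescribe the gradients $g_k=(G_k,T_k)$, $0\le k\le K$, by $T_k=p\tau_kG_k^\gamma$ and

$$\begin{gathered}G_{k+1}=G_k-\ell_kc_kG_k^\gamma\quad(k<k_2),\\ G_{k_2}=\tfrac12,\qquad G_{k_2+1+j}=\varrho\theta^j\quad(0\le j\le N+m).\end{gathered} \tag{7}$$

The recursion is solved backwards from $k_2$. This is possible in exactly one way, because $G\mapsto G-\ell_kc_kG^\gamma$ is increasing where it is positive and takes every positive value.

Write $\varepsilon_k=G_k^{\gamma-1}$ and $\varepsilon=\varepsilon_{k_1+1}$. The number $\varepsilon$ does not depend on $J$, and it tends to zero as $J'\to\infty$. Also, $G_0\to\infty$ as $J\to\infty$.

Finally, take

$$B_0\in\mathcal B=\{B=B^T:\ \tfrac15I\preceq B\preceq50I\}.$$

For $0\le k\le K$, let $s_k=d_k$ solve (1) with the prescribed $g_k$ and $c_k$, the matrices being updated by (4).

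We first fix $J'$ so that $\varepsilon$ is small enough, and then let $J\to\infty$. Constants in $O(\cdot)$ depend only on the parameters of the algorithm other than $\delta$. All limits refer to $J\to\infty$ and are uniform in $(B_0,p)\in\mathcal B\times[4,5]$.

For $\omega=0$, write

$$s_k=-u_k(1,\sigma_k),\qquad y_k=-u_k(\tilde\ell_k,\tilde b_k),\qquad q_k=\tilde\ell_k+\tilde b_k\sigma_k,\qquad\nu_k=(\sigma_k,-1).$$

The proofs below verify that $u_k>0$ and $q_k>0$.

**Lemma 1.** *Let $\omega=0$. The first two terms on the right side of (4) sum to $\zeta_k\nu_k\nu_k^T$, with $\zeta_k>0$, and*

$$\frac{\zeta_k}{\zeta_{k+1}}=\Big(1+\frac{\tilde b_k(\sigma_{k+1}-\sigma_k)}{q_k}\Big)^2+\frac{\zeta_k(\sigma_{k+1}-\sigma_k)^2}{q_k}. \tag{8}$$

**Proof.** The sum is symmetric and annihilates $h_k=(1,\sigma_k)$, so it is a multiple of $\nu_k\nu_k^T$. Its $(2,2)$ entry gives $\zeta_k=\det B_k/(h_k^TB_kh_k)$. With $a_k=(\tilde\ell_k,\tilde b_k)$, we therefore have

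$$B_{k+1}=\zeta_k\nu_k\nu_k^T+a_ka_k^T/q_k,\qquad\det B_{k+1}=q_k\zeta_k. \tag{9}$$

Substitution into the formula for $\zeta_{k+1}$ gives (8). ∎

The next lemma contains the mechanism of the example. The coefficient $\zeta_k$ decays like a power of the gradient norm, and the exponent can be tuned through $p$.

**Lemma 2.** *Let $\omega=0$ and let $\varepsilon$ be small. For $0\le k\le k_1+1$, we have $\|B_k\|\le200$, $\lambda_k\ge1$, and*

$$\begin{aligned}u_k&=c_kG_k^\gamma(1+O(\varepsilon_k^2)),&\sigma_k&=O(\varepsilon_k),\\ \tilde\ell_k&=\ell_k+O(\varepsilon_k^2),&\tilde b_k&=b_k+O(\varepsilon_k).\end{aligned} \tag{10}$$

*Moreover,*

$$\log\frac{\zeta_0}{\zeta_{k_1}}=\Big(\frac{2p^2}{37}+O(\varepsilon)\Big)\log\frac{G_0}{G_{k_1}}+O(\varepsilon). \tag{11}$$

**Proof.** Suppose $\|B_k\|\le200$. Then $\|B_ks_k\|=O(\varepsilon_k)G_k$ and $T_k=O(\varepsilon_k)G_k$. By (5),

$$\lambda_ks_k=-G_k\big((1,0)+O(\varepsilon_k)\big).$$

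Thus $\lambda_k\ge1$, the step is on the boundary, and (10) follows from (7). If also $\zeta_k\le100$, then (9) and (10) give $\|B_{k+1}\|\le200$. We may therefore argue by induction, provided that we keep $\zeta_k\le100$. Initially, $\frac15(1-O(\varepsilon^2))\le\zeta_0\le50$.

By (8) and (10), each increment of $\log\zeta_k$ is $O(\varepsilon_k)$. To find its leading term, multiply (5) by $\nu_k^T$. This gives

$$\sigma_kG_k=T_k+u_k\nu_k^TB_kh_k.$$

The secant equation is $B_kh_{k-1}=a_{k-1}$, and $h_k-h_{k-1}=O(\varepsilon_k)$. Hence $\nu_k^TB_kh_k=-b_{k-1}+O(\varepsilon_k)$, and

$$\sigma_k=\varepsilon_k(p\tau_k-b_{k-1})+O(\varepsilon_k^2)\qquad(k_0\le k\le k_1).$$

Since $\varepsilon_{k+1}=\varepsilon_k+O(\varepsilon_k^2)$, it follows that

$$\sigma_{k+1}-\sigma_k=-\varepsilon_k(2b_k-b_{k-1})+O(\varepsilon_k^2).$$

For $k_0<k<k_1$, formula (8) now yields

$$\log\frac{\zeta_{k+1}}{\zeta_k}=\frac{2b_k(2b_k-b_{k-1})}{\ell_k}\,\varepsilon_k+O(\varepsilon_k^2).$$

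The coefficient of $\varepsilon_k$ is $2p^2$ when $\ell_k=36$, and $-4p^2$ when $\ell_k=1$. Over two consecutive steps in this range,

$$\log\frac{\zeta_{k+2}}{\zeta_k}=-2p^2\varepsilon_k+O(\varepsilon_k^2),\qquad\log\frac{G_{k+2}}{G_k}=-37\varepsilon_k+O(\varepsilon_k^2).$$

Up to any index under consideration, all but at most $k_0+3$ increments can be grouped into such pairs. Each pair decreases $\zeta$, so $\zeta_k\le50e^{O(\varepsilon)}\le100$. This closes the induction. Summing over the pairs proves (11). ∎

In particular, $\zeta_{k_1}\to0$. The remaining steps preserve this near singularity while they clear the nonmonotone memory.

**Lemma 3.** *Let $\omega=0$. Then $\zeta_K/\zeta_{k_1}\to1$, and $\sigma_k\to0$ for $k_1<k\le K$. Furthermore,*

$$\tilde\ell_k\to1\quad(k_1<k<k_2),\qquad\tilde\ell_{k_2+j}\to(1-2\varrho)(1-\theta)^j\quad(0\le j\le N+m),$$

*and $u_k=G_k/\tilde\ell_{k-1}+o(1)$ for $k_2\le k\le K$.*

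**Proof.** The number of these steps and their gradients do not depend on $J$. All these gradients are positive multiples of $(1,0)$, so $u_k>0$ by descent. For $k_1\le k<K$, we have $\tilde b_k=0$ and $q_k=\tilde\ell_k>0$. Thus (8) shows that $\zeta_k$ is nonincreasing.

By (9), the second component of (5) reads

$$\sigma_{k+1}=\frac{\zeta_k\sigma_k}{\zeta_k+\lambda_{k+1}}.$$

Since $\lambda_{k_1+1}\ge1$, all slopes after index $k_1$ are at most $\zeta_{k_1}$ in absolute value. The first component of (5) reads $(\tilde\ell_k+\lambda_{k+1}+o(1))u_{k+1}=G_{k+1}$. With complementarity, this gives inductively

$$u_{k+1}=\min\{G_{k+1}^\gamma,\ G_{k+1}/\tilde\ell_k\}+o(1).$$

Before index $k_2$ we have $G_k>1$, so the first term is the smaller one. From $k_2$ onwards the second is smaller, because $G_{k_2}=1/2$ and $100\varrho\le\varrho^\gamma$. The stated limits follow from $\tilde\ell_k=(G_k-G_{k+1})/u_k$.

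Finally, (8) shows that $1/\zeta_K-1/\zeta_{k_1}$ is bounded. Hence $\zeta_K/\zeta_{k_1}\to1$. ∎

Put $\bar\ell=\lim\tilde\ell_{K-1}$, so that $0.85\le\bar\ell\le1$. We now place the iterates and design the rejected step. Set

$$x_{K+1}=(G_K/2,0),\qquad x_k=x_{k+1}-s_k\quad(k\le K),$$

and write $x_k=(t_k,r_k)$. Define

$$s_{K+1}=Sx_0-x_{K+1},\qquad\hat d=s_{K+1}/\|s_{K+1}\|,$$

and let $\hat d^\perp$ be the rotation of $\hat d$ by a right angle. Let $Z$ be the sum of the first two terms on the right side of (4) at index $K$. It does not depend on $g_{K+1}$. Choose

$$g_{K+1}=(G_{K+1},T_{K+1})=-A\hat d-\xi\hat d^\perp,\qquad A=-(g_K-\omega\|g_K\|s_K)^T\hat d,$$

where $\xi$ solves

$$\xi(A^2+\xi^2)^{-\gamma/2}=(\hat d^\perp)^TZ\hat d.$$

For $A>0$, the left side is a continuous increasing bijection of $\mathbb R$. Thus $\xi$ is unique and depends continuously on the data.

These choices give $z_K^T\hat d=0$, so $B_{K+1}\hat d=Z\hat d$. Consequently, $d_{K+1}=\Delta_{K+1}\hat d$ satisfies (5), provided that

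$$\lambda_{K+1}=A/\Delta_{K+1}-\hat d^TZ\hat d>0.$$

The fixed step (2) is then $\delta A\hat d/(\hat d^TZ\hat d)$. It lands exactly at $Sx_0$ if and only if

$$\Xi(B_0,p):=\log\frac{\delta A}{\hat d^TZ\hat d\,\|s_{K+1}\|}=0. \tag{12}$$

Whether or not (12) holds, define $B_{K+2}$ by (4) from $s_{K+1}$ and $y_{K+1}=Sg_0-g_{K+1}$.

To assign function values, let $\varphi(0)=\varphi'(0)=0$, and let $\varphi'$ be the piecewise linear function with $\varphi'(t_k)=G_k$ for $0\le k\le K+1$. Put $f_k=\varphi(t_k)$. Our data set consists of the triples $(x_k,g_k,f_k)$ and $(Sx_k,Sg_k,f_k)$.

**Lemma 4.** *Let $\omega=0$, let $\varepsilon$ be small, and let $J$ be large. The following hold for every $(B_0,p)\in\mathcal B\times[4,5]$.*

*(a) All updates have $z_k^Ts_k>0$, and $A>0$, $\lambda_{K+1}>0$. The matrix $SB_{K+2}S$ lies in the interior of $\mathcal B$. The eigenvalues of $B_{k_0}$ lie in $(1/10,100)$.*

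*(b) We have $f_{K+1}>0$ and $(f_k-f_{k+1})/P_k>\mu_2$ for $0\le k\le K$.*

*(c) We have $f_{k_2+1}<2\varrho^2$ and $G_K/2<\|g_{K+1}\|<G_K$. Also,*

$$(f_0-f_{k+1})/P_k<C_*\quad(k<m),\qquad2\varrho^2/P_k<C_*\quad(k_2<k\le K).$$

*(d) Any two distinct triples $(x,g,F)$ and $(x',g',F')$ of the data set satisfy*

$$F'-F-g^T(x'-x)>\tfrac1{10}\|x'-x\|^2,\qquad\|g'-g\|<60\|x'-x\|. \tag{13}$$

*The distances $\|x'-x\|$ exceed a positive constant independent of $J$.*

**Proof.** (a) We have $t_0\to\infty$ and $r_0=\sum_{k\le K}u_k\sigma_k$. Steps with $G_k$ below any fixed level have bounded total length, while $\sigma_k=O(G_k^{\gamma-1})$ on the others. Thus $r_0/t_0\to0$. Since $Z=\zeta_K\nu_K\nu_K^T\to0$, we obtain

$$\hat d\to\frac{(-1,1)}{\sqrt2},\quad A\to\frac{G_K}{\sqrt2},\quad g_{K+1}\to\frac{G_K}2(1,-1),\quad\tilde\ell_K,\tilde b_K,q_K\to\frac{\bar\ell}2. \tag{14}$$

Hence $A>0$ and $\lambda_{K+1}>0$. By (14) and Lemmas 2 and 3,

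$$0.4<\varphi''<37 \tag{15}$$

on each linear piece of $\varphi'$. In particular, $0.4<G_0/t_0<37$.

At index $K+1$, the first two terms of (4) sum to

$$\frac{\det B_{K+1}}{\hat d^TB_{K+1}\hat d}\,\hat d^\perp(\hat d^\perp)^T=\frac{q_K}{(\nu_K^T\hat d)^2}\,\hat d^\perp(\hat d^\perp)^T,$$

and the coefficient tends to $\bar\ell$. Moreover, $y_{K+1}/\|s_{K+1}\|=(G_0/t_0)\hat d+o(1)$. Therefore the last update also has positive curvature, and

$$SB_{K+2}S=\operatorname{diag}(G_0/t_0,\bar\ell)+o(1).$$

Finally, (8)–(10) give $B_{k_0}=\operatorname{diag}(1,\zeta_0)+O(\varepsilon)$.

(b) Positivity follows from (15). By definition, $f_k-f_{k+1}=u_k(G_k-\tilde\ell_ku_k/2)$. For $k\le k_1+1$, Lemma 2 shows that the ratio is $1+O(\varepsilon)$. For later $k$,

$$P_k=u_k(G_k-\tilde\ell_{k-1}u_k/2)+o(1).$$

The limits of $\tilde\ell_k$ are nonincreasing in this range, so the limiting ratios are at least one.

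(c) By (15), $f_{k_2+1}\le\varrho^2/0.8$. The bounds on $\|g_{K+1}\|$ follow from (14). For $k<m$, both $f_k-f_{k+1}$ and $P_k$ equal $(1+o(1))c_kG_0^{1+\gamma}$. For $k_2<k\le K$, we have $P_k=G_k^2/(2\tilde\ell_{k-1})+o(1)>G_K^2/3$. The claims follow from the definition of $C_*$.

(d) By symmetry, we may take $(x,g,F)=(x_j,g_j,f_j)$.

First let $x'=x_i$, with $i\ne j$. All slopes $\sigma_k$ are $O(\varepsilon)$, so $|r_i-r_j|=O(\varepsilon)|t_i-t_j|$. Also, $|T_j|$ is at most a constant times each adjacent length $u_{j-1},u_j$ that is defined. Hence $T_j=O(|t_i-t_j|)$. By (15), the first left side in (13) is at least

$$0.2(t_i-t_j)^2-T_j(r_i-r_j)\ge(0.2-O(\varepsilon))\|x_i-x_j\|^2.$$

The second inequality follows from $\tilde\ell_k<37$ and $|\tilde b_k|<21$.

Now let $x'=Sx_i$. The angle between $x'$ and $x_j$ is $3\pi/4+O(\varepsilon)$, so

$$t_i^2+t_j^2\le\|x'-x_j\|^2\le1.8(t_i^2+t_j^2).$$

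The direction of $g_j$ is close to that of $(1,0)$ or $(1,-1)$, so $g_j^Tx'<0$. Also $T_jr_j=O(\varepsilon^2)t_j^2$, where for $j=K+1$ we use $r_{K+1}=0$. The first left side in (13) is therefore

$$\varphi(t_i)+\big(t_j\varphi'(t_j)-\varphi(t_j)\big)+T_jr_j-g_j^Tx'\ge0.19(t_i^2+t_j^2).$$

Moreover, $\|Sg_i-g_j\|\le38(t_i+t_j)<60\|x'-x_j\|$.

All distances are at least $\min\{G_K/2,\min_ku_k\}$. By Lemmas 2 and 3, this is bounded below independently of $J$. ∎

**Lemma 5.** *For each $\delta\in(0,1]$, we can choose $J$ with $G_0\le C\delta^{-3}$, where $C$ is independent of $\delta$, so that the following holds. For every sufficiently small $\omega\ge0$, there is a pair $(B_0,p)$ satisfying the conclusions of Lemma 4, condition (12), and $B_{K+2}=SB_0S$.*

**Proof.** First let $\omega=0$. By (14) and (15), $\|s_{K+1}\|$ is comparable to $G_0$ and $\hat d^TZ\hat d/\zeta_K\to1/2$. By (11) and Lemma 3, up to a term bounded independently of $J$ and $\delta$,

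$$\Xi(B_0,p)=\log\delta+\Big(\frac{2p^2}{37}-1+O(\varepsilon)\Big)\log G_0.$$

For small $\varepsilon$, the coefficient is less than $-1/10$ at $p=4$ and greater than $1/3$ at $p=5$. Thus

$$\Xi(B_0,4)<0<\Xi(B_0,5)\qquad(B_0\in\mathcal B) \tag{16}$$

as soon as $G_0$ exceeds a large constant times $\delta^{-3}$. Increasing $J$ by one multiplies $G_0$ by a bounded factor, so we can also arrange $G_0\le C\delta^{-3}$.

Fix this $J$. The construction has finitely many steps and is continuous in $(B_0,p,\omega)$. Lemma 4 and (16) consist of finitely many strict inequalities. By compactness, they remain valid on all of $\mathcal B\times[4,5]$ for small $\omega$.

Let $\Pi$ be the projection of $\mathbb R$ onto $[4,5]$. The continuous map

$$(B_0,p)\mapsto\big(SB_{K+2}S,\ \Pi(p-\Xi(B_0,p))\big)$$

sends this compact convex set into itself. By Brouwer's theorem, it has a fixed point. By (16), that point has $4<p<5$, and hence $\Xi=0$. ∎

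**Lemma 6.** *The data of Lemma 5 are the values and gradients of some $f\in C^\infty(\mathbb R^2)$ with*

$$\tfrac1{20}I\preceq\nabla^2f\preceq5\cdot10^4I.$$

*Its Hessian has a Lipschitz constant independent of $J$.*

**Proof.** We use the interpolation theorem of Taylor, Hendrickx and Glineur [17]. It states that finitely many triples are interpolated by a convex function with $L'$-Lipschitz gradient if and only if every ordered pair satisfies

$$F'-F-g^T(x'-x)\ge\frac{\|g'-g\|^2}{2L'}.$$

Subtract the values and gradients of $\|x\|^2/20$ from our data. By (13), the new data satisfy this condition with $L'=4\cdot10^4$. Adding the quadratic back gives an interpolant that is $1/10$-strongly convex and has a $(4\cdot10^4+1)$-Lipschitz gradient.

Convolve it with a smooth, nonnegative, even kernel of mass one and support radius $r$. Both curvature bounds are preserved. Values and gradients change by $O(r)$, uniformly on $\mathbb R^2$.

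Restore the data by adding, at each data point, an affine function times a smooth cutoff that equals one near that point. By Lemma 4(d), the cutoffs can have disjoint supports of a fixed radius. For a small $r$ independent of $J$, the correction has Hessian norm at most $1/20$. The third derivatives are then bounded independently of $J$. ∎

We can now prove the main result.

**Theorem 1.** *(Cycling) Let $n\ge2$ and fix the parameters of Algorithm 1, including any $\delta\in(0,1]$. Use either MBFGS with $0<\gamma<1$, or BFGS with $0\le\gamma<1$. There exist $\mu>0$, $f\in C^\infty(\mathbb R^n)$, $x_0$ and $B_0$, with*

$$\mu I\preceq\nabla^2f(x)\preceq10^6\mu I\quad(x\in\mathbb R^n),\qquad\mu I\preceq B_0\preceq10^6\mu I,$$

*such that the sequence $(x_k,B_k,\Delta_k)$ is periodic and $\inf_k\|g_k\|>0$. This holds for all admissible reference values and weights.*

*For BFGS, both $\mu$ and a Lipschitz constant of $\nabla^2f$ can be taken independent of $\delta$, and $f(x_0)-\min f\le C\delta^{-6}$ with $C$ independent of $\delta$.*

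**Proof.** Consider first the normalized problem, with $f$ from Lemma 6. Start the algorithm at $(x_{k_0},B_{k_0})$, where $c_{k_0}=1$. We check that it follows the construction.

*Accepted steps.* At each index $k\le K$, Lemma 4(b) and $R_k\ge f_k$ give $\hat\rho_k>\mu_2$. The prescribed step is accepted. An average of such ratios also exceeds $\mu_2$.

*The rejected step.* At index $K+1$, put $\Delta=\Delta_{K+1}$. By Lemma 4(c), we have $R_{K+1}<2\varrho^2$ and $0<P_{K+1}\le\varrho\Delta$. Together with (6), it also gives $\Delta\ge100\varrho C_*/w_{\min}$. Strong convexity yields

$$R_{K+1}-f(x_{K+1}+d_{K+1})\le2\varrho^2+\varrho\Delta-\frac{\Delta^2}{40}\le-\frac{\Delta^2}{80}.$$

Thus $\hat\rho_{K+1}<-C_*/w_{\min}$. The filter is not consulted, and the fixed step is taken. By Lemma 5, the new point is $Sx_0$ and the new matrix is $SB_0S$.

*The radii.* The $m-1$ ratios before the rejection are less than $C_*$ by Lemma 4(c), because their reference values are below $2\varrho^2$. The same bound holds successively for the $m-1$ ratios after it, because $f_0$ is the largest value in the data set. Hence each of the $m$ averages containing the rejected ratio is negative. The multiplier is reduced exactly $m$ times and then grows back to one. This is the prescribed sequence $c_k$.

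The data are invariant under $S$, and (1), (2) and (4) commute with orthogonal transformations. The same argument therefore applies to the reflected half. The run repeats after $2(K+2)$ iterations, and no gradient vanishes.

*Rescaling.* For $X,Y>0$, replace $f(x)$ by $XYf(x/X)$, the iterates by $Xx_k$, and the matrices by $(Y/X)B_k$. All ratios and all $\alpha_k$ are unchanged. The result is a run with radius cap $X/Y^\gamma$ and shift coefficient $\omega/X$.

For BFGS, take $\omega=0$, $X=c_{\max}$ and $Y=1$. For MBFGS, take a small $\omega>0$ from Lemma 5, $X=\omega$ and $Y=(\omega/c_{\max})^{1/\gamma}$. In both cases, put $\mu=Y/(20X)$. For $n>2$, add $\mu/2$ times the sum of squares of the remaining variables, start them at zero, and extend the initial matrix by $\mu I$.

For BFGS, the scaling does not depend on $\delta$. The last assertion then follows from Lemmas 5 and 6 and the inequality $f-\min f\le\|\nabla f\|^2/(2\mu)$. ∎

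**Remark 2.** The cycle contains finitely many positive definite matrices, and $f$ has bounded level sets. Thus assumptions H1–H3 of [3] all hold. What fails is the restriction $\delta<v/L$.

## 4. Convergence from a Bounded Level Set

The cycles above start farther from the minimizer as $\delta$ decreases. We now show that this is unavoidable when the bounds on the Hessian are fixed. In this section, $\omega\in\{0,1\}$.

**Assumption 1.** The function $f$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f\preceq LI$ for some $\mu>0$. Its minimizer is $x^*$ and its minimum is $f^*$. Also, $\mu I\preceq B_0\preceq LI$ and $f_0-f^*\le\bar E$.

Constants may depend on $n,\mu,L,\bar E$ and the parameters of the algorithm, but not on $\delta$. Put $E_k=F_k-f^*$.

**Lemma 7.** *Under Assumption 1, there are constants $C>0$ and $q\in(0,1)$ with the following property. If $f_{k+1}\le R_k$ for all $k<K$, then $E_k\le Cq^k$ for all $k\le K$.*

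**Proof.** It suffices to bound $E_K$, and we may assume $K\ge1$ and $E_K>0$. The sequence $E_k$ is nonincreasing up to $K$, and $\|g_k\|^2\le2L\bar E$.

By (3), for $k\le j<K$,

$$E_k-(f_{j+1}-f^*)\ge(1-\eta)\big(E_k-(f_j-f^*)\big).$$

Thus, for $a>0$, $k\le j$ and $j+N\le K$,

$$f_j-f^*\le(1-a)E_k\quad\Longrightarrow\quad E_{j+N}\le\big(1-a(1-\eta)^N\big)E_k. \tag{17}$$

Every $s_k$ is a positive multiple of $d_k$, and $\|z_k\|^2/z_k^Ts_k\le L+\|g_k\|$. Taking traces in (4) gives

$$\sum_{k<K}\frac{\|B_kd_k\|^2}{d_k^TB_kd_k}\le C_0K,\qquad C_0=(n+1)L+\sqrt{2L\bar E}.$$

Let $b$ and $b'$ be the larger and smaller of $\log\beta_2$ and $\log(1/\beta_1)$. Choose an integer $W$, and then $Q$, so that

$$b'(W-N-m+1)-b(N+m-1)\ge1,\qquad Q=2W(1+bW)C_0.$$

Call $k$ *good* if its term in the above sum is at most $Q$. At most $C_0K/Q$ indices are not good.

By (5), $P_k=\frac12d_k^TB_kd_k+\lambda_k\|d_k\|^2$. Also, one of $\|B_kd_k\|$ and $\lambda_k\|d_k\|$ is at least $\|g_k\|/2$. At a good index, therefore,

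$$P_k\ge\min\{\|g_k\|^2/(8Q),\ \|g_k\|\Delta_k/2\}. \tag{18}$$

At such an index, $\|B_kd_k\|\le Q\|d_k\|$, so $\lambda_k\ge\|g_k\|/\Delta_k-Q$. Since $f_k-f(x_k+d_k)\ge P_k-L\|d_k\|^2/2$, there is $\epsilon_0>0$ such that

$$k\text{ good and }\Delta_k\le\epsilon_0\|g_k\|\quad\Longrightarrow\quad\hat\rho_k\ge\mu_2. \tag{19}$$

Divide the iterations into $\lfloor K/W\rfloor$ consecutive complete blocks $[k,k+W)$. Call a block *bad* if it contains an index that is not good. Call any other block *productive* if $f_j-f^*\le(1-a_0)E_k$ for some $k\le j\le k+W-N$, and *idle* otherwise. The constant $a_0\le1/2$ is fixed below. Within a block, put

$$U_j=\log\big(c_jE_k^{(\gamma-1)/2}/a_1\big),\qquad k\le j\le k+W.$$

Consider an idle block and an index $k\le j<k+W-N$. Then $\mu E_k\le\|g_j\|^2\le2LE_k$. Choose $a_1>0$ so small that $U_j\le b$ implies both $\Delta_j\le\epsilon_0\|g_j\|$ and $\beta_2c_j\le c_{\max}$. By (19), $U_j\le b$ then implies $\hat\rho_j\ge\mu_2$.

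If $U_j\ge-b$, then (18) gives $P_j\ge a_2E_k$ for a constant $a_2>0$. Set $a_0=\min\{1/2,\mu_1a_2\}$. Since the block is idle, $U_j\ge-b$ implies $\hat\rho_j<\mu_1$.

It follows that $|U_j|>b$ throughout this range. Consecutive values differ by at most $b$, so they all have the same sign. After the first $m-1$ of these iterations, each radius update moves $U_j$ toward zero by at least $b'$. By the choice of $W$, an idle block decreases $|U|$ by at least one.

Any block increases $|U|$ by at most $bW$. Passing to the next block changes its normalization by at most $\frac12\log(E_k/E_{k+W})$. Initially, $|U_0|\le C+\frac12\log(\bar E/E_0)$.

Let $n_i,n_p,n_b$ count the idle, productive and bad blocks, and put $\Lambda=\log(\bar E/E_K)$. The preceding estimates and (17) give

$$n_i\le C+\Lambda/2+bW(n_p+n_b),\qquad n_p\le C\Lambda,\qquad n_b\le C_0K/Q.$$

Hence $K/W-1\le C+C\Lambda+K/(2W)$, which proves the lemma. ∎

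**Theorem 2.** *(Superlinear Convergence) Suppose that Assumption 1 holds and that $\nabla^2f$ is Lipschitz continuous with constant $M$. There are positive constants $\delta_0,v,M_1$, depending only on $n,\mu,L,M,\bar E$ and the parameters other than $\delta$, with the following property. If $\delta\le\delta_0$, then $vI\preceq B_k\preceq M_1I$ for all $k$, and Algorithm 1 either reaches $x^*$ or converges to it Q-superlinearly.*

**Proof.** Suppose that $f_{k+1}\le R_k$ for all $k<K$. With $H=\nabla^2f(x^*)$, put

$$\tilde B_k=H^{-1/2}B_kH^{-1/2},\qquad\tilde s_k=H^{1/2}s_k,\qquad\tilde z_k=H^{-1/2}z_k.$$

For $k<K$, Lipschitz continuity gives $\|\tilde z_k-\tilde s_k\|\le e_k\|\tilde s_k\|$, with $e_k^2\le CE_k$. Set

$$a_k=\frac{\tilde z_k^T\tilde s_k}{\|\tilde s_k\|^2}\ge\frac\mu L,\qquad\chi_k=\frac{\tilde s_k^T\tilde B_k\tilde s_k}{\|\tilde s_k\|^2}.$$

For the function $\psi(B)=\operatorname{tr}B-\log\det B$ of [6], the update (4) gives

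$$\psi(\tilde B_{k+1})-\psi(\tilde B_k)=\Big[\frac{\|\tilde z_k\|^2}{\tilde z_k^T\tilde s_k}-1-\log a_k\Big]-\Big[\frac{\|\tilde B_k\tilde s_k\|^2}{\tilde s_k^T\tilde B_k\tilde s_k}-1-\log\chi_k\Big]. \tag{20}$$

The first bracket is at most $e_k^2/a_k+a_k-1-\log a_k\le2e_k^2/a_k$. The second is at least $\chi_k-1-\log\chi_k\ge0$. By Lemma 7, $\psi(\tilde B_k)$ is bounded for $k\le K$, independently of $K$ and $\delta$. This gives $vI\preceq B_k\preceq M_1I$ for $k\le K$, with constants of the stated kind.

Set $\delta_0=\min\{1,2v/L\}$. If iteration $K$ takes the fixed step, then

$$f_{K+1}\le f_K+\alpha_Kg_K^Td_K\Big(1-\frac{\delta L}{2v}\Big)\le f_K.$$

Otherwise $\hat\rho_K>0$. In both cases $f_{K+1}\le R_K$. By induction, the matrix bounds and Lemma 7 apply to the whole run.

Suppose that the run is infinite. Then $x_k\to x^*$, and the second brackets in (20) are summable. Thus $\chi_k\to1$ and $\|\tilde B_k\tilde s_k\|/\|\tilde s_k\|\to1$. Since $s_k$ is parallel to $d_k$, we obtain the Dennis–Moré condition

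$$\|(B_k-H)d_k\|=o(\|d_k\|).$$

Also $\|d_k\|\le\|g_k\|/v\to0$ and $P_k\ge v\|d_k\|^2/2$. Hence $(f_k-f(x_k+d_k))/P_k\to1$.

Eventually all trial steps are accepted and $c_k$ is nondecreasing. Since $\gamma<1$, the constraint in (1) then becomes inactive. From that point on, $g_{k+1}=y_k-B_ks_k=o(\|g_k\|)$, which proves superlinear convergence. ∎

**Remark 3.** For BFGS and $n\ge2$, take $\mu,L,M$ from Theorem 1. Any threshold valid in Theorem 2 must satisfy $\delta_0=O(\bar E^{-1/6})$ as $\bar E\to\infty$. Thus the dependence on $\bar E$ is necessary.

**Remark 4.** Two variables are needed in Theorem 1. If $n=1$, then $B_{k+1}=z_k/s_k\ge\mu$. For $\delta\le2\mu/L$, no fixed step increases $f$, and Lemma 7 gives convergence from every starting point.

## 5. Conclusions

Two facts about the fixed step length (2) have been established.

(1) No setting of the parameters makes Algorithm 1, with MBFGS and $\gamma>0$ or with BFGS, globally convergent on smooth strongly convex functions of condition number at most $10^6$.

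(2) On strongly convex functions with a Lipschitz Hessian, a value of $\delta$ chosen for a bounded initial optimality gap gives superlinear convergence, without hypotheses on the later matrices.

The constant $10^6$ has not been optimized. The initial matrix of the cycle is supplied by the construction, and we do not claim that the cycle attracts nearby runs. A positive stopping tolerance ends the run if it exceeds the smallest gradient norm on the cycle. For MBFGS, the scale $\mu$ in our example depends on $\delta$. It remains open whether, for that update, knowledge of $\mu$ and $L$ separately permits a choice of $\delta$ valid for all starting points.
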